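# On the evaluation complexity of front steepest descent for multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The front steepest descent method of Cocchi, Liuzzi, Lucidi and Sciandrone updates a list of non-dominated points. We show that it can need exponentially many function evaluations to make the whole list $\varepsilon$-stationary, even on one fixed pair of strongly convex quadratics in two variables. We consider the method as published, in exact arithmetic and with the linesearch parameters of its original experiments. The starting point ranges over an explicit open set. Either only the common descent direction is used, or the initial list also contains the two individual minimizers. The number of evaluations is at least $\exp(c\varepsilon^{-1/2})$ for all small $\varepsilon$, at least $\exp(c/\varepsilon)$ along a sequence of tolerances tending to zero, and at most $\exp(C\varepsilon^{-1}\log(1/\varepsilon))$. In the same runs, common descent steps alone recover a whole segment of the Pareto set.

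**Keywords** Multiobjective optimization · Front steepest descent · Evaluation complexity · Lower bounds

**Mathematics Subject Classification** 90C29 · 90C30 · 90C60

## 1 Introduction

This paper is about the cost of approximating the Pareto front of

$$\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_m(x))^\top, \tag{1}$$

where $F$ is continuously differentiable. The steepest descent method of Fliege and Svaiter [6] looks for a single Pareto-stationary point, and its rates parallel those of the scalar gradient method [7].

The front steepest descent method (FSD) of Cocchi, Liuzzi, Lucidi and Sciandrone [1] works instead with lists $L_k$ of non-dominated points. Its linesearch accepts any trial point that is sufficiently non-dominated by the list, even if some objective has increased. Under a compactness assumption, it is proved in [1] that the limit points of linked sequences (sequences in which each point generates the next) are Pareto-stationary. No rate is given there, and the set that the lists approach is not described.

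Complexity bounds have since been obtained for related list-based methods. Custódio et al. [4] introduced a hypervolume argument for direct multisearch. Lapucci, Mansueto and Pucci [9] proved stationarity of the whole list, with an iteration bound, for a modified front descent framework. Liuzzi and Lucidi [10] and Cristofari et al. [3] bound the number of evaluations of their methods by a power of $1/\varepsilon$ times the size of the largest list, which remains in the bound as a factor. The lower bounds of Sampaio [11] concern one stationary point and are inherited from scalar problems. To our knowledge, no superpolynomial lower bound is known for FSD.

As for the limit of the lists, Lapucci and Mansueto [8] observed that for $m=2$ FSD takes partial descent steps only from the two extreme points. They argued, with numerical evidence, that it therefore leaves interior holes unfilled.

We answer both questions, on cost and on the limit set, for one quadratic problem. Let $V_k$ be the largest norm of the steepest descent direction over $L_k$, and let $N(\varepsilon)$ be the number of evaluations of $F$ spent until $V_k\le\varepsilon$ for the first time. For the parameters and initial lists of Assumption 1 below, and for every order of visiting the lists, we prove that:

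- (i) the lists grow exponentially and converge to a set that contains a segment of the Pareto set;
- (ii) $V_k=O(\log k/k)$, and this order is attained for infinitely many $k$;
- (iii) $N(\varepsilon)\ge\exp(c\varepsilon^{-1/2})$ for all small $\varepsilon$, and
$$\limsup_{\varepsilon\to0}\frac{\log\log N(\varepsilon)}{\log(1/\varepsilon)}=1 .$$

Thus the convergence theorem of [1] cannot be strengthened to a polynomial evaluation bound for the whole list, even under strong convexity. From the same starting points, the method of [6] finds one $\varepsilon$-stationary point with $O(\log(1/\varepsilon))$ evaluations. By (i), the common descent direction can also fill holes, so the behaviour described in [8] has exceptions.

The cause is the weak acceptance rule. On part of the Pareto set, the unit step overshoots and increases the distance from that set, but it is accepted because one objective decreases. Points therefore keep travelling along the front and multiplying. At the end of this unstable part, the unit step is nearly a reflection, so the half step lands almost on the Pareto set. The resulting points take very long to move away again, and meanwhile the rest of the list grows exponentially. Oscillations near this stability threshold are familiar from scalar gradient descent [2, 5]; we use no result from that literature.

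Section 2 recalls FSD and gives a general upper bound. Section 3 introduces the problem and determines how its lists are updated. Section 4 studies the limit and the growth of the lists, and Sect. 5 proves the lower bounds. Section 6 covers the extrapolation linesearch of [1], and Sect. 7 discusses the scope of the results.

## 2 Preliminaries on front steepest descent

Vector inequalities are componentwise. For a nonempty $I\subseteq\{1,\dots,m\}$, let $F_I=(f_i)_{i\in I}$. A point $z$ *dominates* $x$ with respect to $I$ if $F_I(z)\le F_I(x)$ and $F_I(z)\ne F_I(x)$. Let $v^I(x)$ and $\theta^I(x)$ be the solution and the optimal value of

$$\min_{v\in\mathbb R^n}\ \max_{i\in I}\nabla f_i(x)^\top v+\tfrac12\|v\|^2 .$$

We omit $I$ when it contains all indices. By duality (see [6]), $-v^I(x)$ is the shortest vector in the convex hull of $\{\nabla f_i(x):i\in I\}$. Moreover $\theta^I=-\frac12\|v^I\|^2$, and $\nabla f_i^\top v^I\le-\|v^I\|^2$ for $i\in I$. A point is *Pareto-stationary* if $v(x)=0$, and *$\varepsilon$-stationary* if $\|v(x)\|\le\varepsilon$.

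We say that $z$ *rejects* the stepsize $\alpha$ at $x$ if

$$F_I(z)+\gamma\alpha\theta^I(x)\mathbf 1<F_I(x+\alpha v^I(x)). \tag{2}$$

Algorithms 3 and 4 of [1] can then be written as follows.

> **Algorithm 1 (FSD)**
>
> **Data:** a finite set $L_0$ of mutually non-dominated points, $\Delta>0$, $\delta,\gamma\in(0,1)$.
>
> **Iteration** $k=0,1,\dots$ Set $\tilde L\leftarrow L_k$. Go through the points $x\in L_k$ in any order, and *visit* those that are still in $\tilde L$:
>
> 1. Choose $I$ such that $\theta^I(x)<0$ and no point of $\tilde L$ dominates $x$ with respect to $I$. If there is no such $I$, skip $x$.
> 2. Let $\alpha$ be the largest of $\Delta,\delta\Delta,\delta^2\Delta,\dots$ that no point of $\tilde L$ rejects.
> 3. Add $x+\alpha v^I(x)$ to $\tilde L$ and delete the points that it dominates.
>
> Finally set $L_{k+1}\leftarrow\tilde L$.

In [1], test (2) uses only the points of $\tilde L$ that are non-dominated with respect to $I$, which is equivalent. The variant FRONT-SD of [1] uses only $I=\{1,\dots,m\}$, while FRONT-INCREMENTAL-SD uses all admissible subsets in each visit. We allow both.

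Let $N_k$ be the number of evaluations of $F$ used to produce $L_k$, and put

$$V_k=\max_{x\in L_k}\|v(x)\|,\qquad k(\varepsilon)=\min\{k:V_k\le\varepsilon\},\qquad N(\varepsilon)=N_{k(\varepsilon)} .$$

For comparison with our lower bounds, we record what the counting argument of [4, 9, 10] gives for FSD.

**Proposition 1** *Suppose that the gradients are Lipschitz continuous and that $\bigcup_i\{x:f_i(x)\le f_i(x_0)\}$ is compact for some $x_0\in L_0$. Then $V_k>\varepsilon$ for only $O(\varepsilon^{-2m})$ indices $k$, and $N(\varepsilon)\le\exp(O(\varepsilon^{-2m}))$ as $\varepsilon\to0$.*

*Proof* Let $K>0$ be a Lipschitz constant. If $\alpha\le1/K$, then $F_I(x+\alpha v^I)\le F_I(x)+\alpha\theta^I\mathbf 1$, so a point rejecting $\alpha$ would dominate $x$ with respect to $I$. Hence every accepted stepsize is at least $\bar\alpha=\min\{\Delta,\delta/K\}$, and each linesearch costs $O(1)$ evaluations.

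Let $x'=x+\alpha v^I(x)$ be accepted, and let $z$ be any initial or previously generated point. The list contains a point $z'$ with $F(z')\le F(z)$, so

$$f_i(x')\le f_i(z)-\tfrac12\gamma\bar\alpha\|v^I(x)\|^2\quad\text{for some }i.$$

Taking $z=x_0$ shows that the vectors $F(x')$ lie in a bounded set. Those produced with $\|v^I(x)\|>\varepsilon$ are pairwise $\frac12\gamma\bar\alpha\varepsilon^2$-separated. There are thus $O(\varepsilon^{-2m})$ such linesearches.

The function $\|v(\cdot)\|$ is $K$-Lipschitz and $\|v\|\le\|v^I\|$, so $\|v(x')\|\le(1+K\Delta)\|v^I(x)\|$. If $y\in L_{k+1}$ and $\|v(y)\|>\varepsilon$, then $y$ was generated or visited in iteration $k$. In both cases that iteration contains a linesearch with $\|v^I\|>\varepsilon/(1+K\Delta)$. This proves the first claim. The second follows from $|L_{k+1}|\le2^m|L_k|$. □

## 3 A quadratic problem with explicit steps

Write $x=(u,w)\in\mathbb R^2$ and $e=(1,0)$, and let

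$$f_1(x)=\tfrac12\|x-e\|^2,\qquad f_2(x)=\tfrac54\|x+\tfrac15e\|^2 . \tag{3}$$

The Pareto set is $[-\frac15,1]\times\{0\}$. Let $B$ be the closed disc with centre $0$ and radius $\eta=10^{-3}$.

**Assumption 1** Algorithm 1 is applied to (3) with $\Delta=1$, $\delta=\frac12$ and $\gamma=10^{-4}$. The point $x_0=(u_0,w_0)$ satisfies $\|x_0\|<\eta$, $w_0\ne0$ and $u_0<-2w_0^2$. One of the following holds:

- (a) $L_0=\{x_0\}$, and only $I=\{1,2\}$ is used;
- (b) $L_0=\{x_0,e,-\frac15e\}$, and the subsets $I$ are chosen by any rule.

The parameters are those of [1, Sect. 6]. Assumption 1 is in force throughout Sects. 3–5. The letters $c$ and $C$ denote positive constants that depend only on $x_0$ and may change from line to line.

For $x\in B$ define

$$\rho=\|x\|,\qquad g=w^2,\qquad R=\|x+e\|^2,\qquad s=\frac gR,\qquad \beta=\frac{u+\rho^2}{R}.$$

We write $u(x)$, $\rho(x)$ and so on when the point must be specified. For $w\neq0$, define $\psi$ by $\exp\psi=(\rho+u)/|w|$, so that

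$$u=\rho\tanh\psi,\qquad |w|=\rho/\cosh\psi . \tag{4}$$

Let $\tau(\rho)=\log\frac{1+\rho}{1-\rho}$. Then $\tau(0)=0$, and $2\le\tau'\le2.01$ on $[0,\eta]$. The *full step* and the *half step* from $x$ are

$$Tx=x+v(x),\qquad Sx=x+\tfrac12v(x).$$

**Proposition 2** *For $x\in B$ we have $\|v(x)\|^2=4s$ and*

$$F(x+\alpha v(x))-F(x)=s\,(-4\alpha+2\alpha^2,\ -4\alpha+5\alpha^2)^\top, \tag{5}$$

$$u(Tx)=u+2s,\qquad w(Tx)=-\frac{1-\rho^2}{R}\,w,\qquad \rho(Tx)=\rho, \tag{6}$$

$$Sx=\beta\,(x+e),\qquad u(Sx)=u+s,\qquad \rho(Sx)^2=\rho^2-s. \tag{7}$$

*If $w\ne0$, then $\psi(Tx)=\psi(x)+\tau(\rho)$.*

*Proof* The two gradients are $2x-(x+e)$ and $2x+\frac12(x+e)$. The shortest vector of the form $2x+t(x+e)$ has $t=-2\beta$. Since $|\beta|\le\rho/\sqrt R\le1/999$, this vector lies between the gradients. Therefore

$$v=-2x+2\beta(x+e)=2e-\frac{2(1+u)}{R}(x+e).$$

It follows that $v\perp x+e$, $e^\top v=2s$, $\|v\|^2=4s$ and $\nabla f_i^\top v=2x^\top v=-4s$. In particular, $\|x+\alpha v\|^2=\rho^2-4\alpha(1-\alpha)s$. These identities give (5)–(7). Finally,

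$$\rho+u(Tx)=(\rho+u)\Big(1+\frac{2(\rho-u)}R\Big)=(\rho+u)\frac{(1+\rho)^2}{R},$$

and division by $|w(Tx)|$ proves the last claim. □

Both $T$ and $S$ map $B$ into itself. From $(1-\rho)^2\le R\le(1+\rho)^2$ we get $1.99|w|\le\|v\|\le2.01|w|$ and

$$0.997g\le s\le1.003g,\qquad 0.995g\le g(Tx)\le1.005g,\qquad g(Sx)\le g/999^2 . \tag{8}$$

If $g(y)>0$ and $z=Sy\ne0$, then $z$ is parallel to $y+e$, and so

$$|w(z)|\ge0.99\rho(z)|w(y)|,\qquad |u(z)|\ge0.99\rho(z),\qquad 1.99\le|w(y)|\exp|\psi(z)|\le2.01 . \tag{9}$$

In particular, the origin is the only stationary point that $T$ and $S$ can produce from $x_0$.

**Remark 1** By (5), the full step increases $f_2$. The method of [6] therefore generates $S^kx_0$, which converges linearly by (8).

Equation (5) also determines the linesearch of FSD at a point $y\in B$ with $g(y)>0$. We have $F(Sy)\le F(y)-\frac34s(y)\mathbf 1$, so a point rejecting the half step would dominate $y$. The linesearch thus returns $Ty$ or $Sy$, and in the second case $y$ is deleted. After the full step has been accepted, the list always contains a point $z$ with $F(z)\le F(Ty)$, and this point rejects it. Hence *a full step can occur only at the first visit of a point*.

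Case (b) of Assumption 1 reduces to case (a). The two minimizers are never deleted, and their presence makes $I=\{1\}$ and $I=\{2\}$ inadmissible at every point. They reject no trial point in $B$, because $f_2(e)=1.8$ and $f_1(-\frac15e)=0.72$, whereas $f_2<0.06$ and $f_1<0.51$ on $B$. From now on we leave these two stationary points out of the lists.

We next express dominance by intervals.

**Definition 1** The *shadow* of $x\in B$ is the interval $[\ell(x),r(x)]$, where

$$\ell(x)=1-\|x-e\|,\qquad r(x)=\|x+\tfrac15e\|-\tfrac15 .$$

The *anchor* of $x$ is $\omega(x)=\lim_{i\to\infty}u(S^ix)$.

We have $f_1=\frac12(1-\ell)^2$ and $f_2=\frac54(r+\frac15)^2$. Hence $F(z)\le F(x)$ exactly when the shadow of $z$ is contained in that of $x$. Since $|r|\le\eta$ on $B$,

$$f_2(z)-f_2(x)=\kappa\,(r(z)-r(x))\quad\text{for some }\kappa\in[0.49,0.51]. \tag{10}$$

A half step keeps the anchor and shrinks the shadow.

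**Proposition 3** *For $x\in B$, each quantity in the first row differs from the value below it by at most $0.05g$.*

| $\ell(x)$ | $\omega(x)$ | $\ell(Tx)$ | $r(x)$ | $\omega(Tx)$ | $r(Tx)$ |
|---|---|---|---|---|---|
| $u-\frac12g$ | $u+g$ | $u+\frac32g$ | $u+\frac52g$ | $u+3g$ | $u+\frac92g$ |

*In particular, $\ell(x)\le u\le\omega(x)\le r(x)$.*

*Proof* We have

$$u-\ell=\frac g{\|x-e\|+1-u},\qquad r-u=\frac g{\|x+\frac15e\|+\frac15+u},\qquad \omega-u=\sum_{i\ge0}s(S^ix).$$

The denominators lie in $[1.998,2.002]$ and $[0.398,0.402]$, respectively. By (8), the sum lies in $[0.997g,1.004g]$. This gives the entries for $x$. For the others, apply the same estimates to $Tx$ and use (6) and (8). □

We order each list from left to right by its anchors. The following proposition shows that a point can be deleted only by its own half step, whatever the order of the visits.

**Proposition 4** *At every moment, any two consecutive points $y,z$ of the list satisfy*

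$$r(y)<\omega(z),\qquad \omega(y)<\ell(z). \tag{11}$$

*A half step from $y$ replaces $y$ by $Sy$ and changes nothing else. A full step from $y$ deletes nothing and inserts $Ty$ as the right neighbour of $y$.*

*Proof* Give $x_0$ the *birth time* $b(x_0)=0$, and give a point generated in iteration $k$ the birth time $k+1$. A point $y$ is then first visited in iteration $b(y)$.

We use induction on the steps. Under (11), both $\ell$ and $r$ increase strictly along the list, so no point dominates another. It is therefore enough to verify (11) for the list described in the statement. This is immediate for a half step.

Consider a full step from $y$, and put $g=g(y)$. The pair $y,Ty$ satisfies (11) by Proposition 3. If $y$ has a right neighbour $z$, we must also show that

$$r(Ty)<\omega(z),\qquad \omega(Ty)<\ell(z). \tag{12}$$

The anchor $\omega(z)$ was created by an earlier full step $z^*=Ty^*$. Put $G=g(y^*)$. The second visit of $y^*$ produced $Sy^*$, with $b(Sy^*)=b(z^*)+1$. Each later left neighbour of this anchor was generated by the preceding one. Hence $b(y)=b(z^*)+1+h$ for some $h\ge0$, and $y$ is obtained from $Sy^*$ by at most $h$ steps.

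On the other side, $z=S^iz^*$ for some $i$. Every non-stationary point takes its half step within two iterations, so either $g(z)=0$ or $i\ge\lfloor(h+1)/2\rfloor\ge h/2$. By (8),

$$g(z)\le1.005\,G\cdot999^{-h}. \tag{13}$$

*Case $h\le2$.* Every point $x$ on the path from $Sy^*$ to $y$ has $g(x)\le2\cdot10^{-6}G$. Proposition 3 gives

$$r(Ty)\le\omega(y^*)+(2\cdot2.1+3.6)\cdot2\cdot10^{-6}G<\omega(y^*)+0.4G\le\ell(z^*)\le\ell(z),$$

which implies (12).

*Case $h\ge3$.* By Proposition 3, $\omega(Tx)-\omega(x)\le2.1g(x)$ and $r(Tx)-\omega(Tx)\ge1.4g(x)$. Consequently

$$r(Tx)<\omega(z)\quad\Longrightarrow\quad\omega(z)-\omega(Tx)\ge\tfrac13\big(\omega(z)-\omega(x)\big). \tag{14}$$

By induction, (14) applies to every full step on the path from $Sy^*$ to $y$. Since $\omega(z)-\omega(Sy^*)\ge1.9G$, the distance $d=\omega(z)-\omega(y)$ is at least $1.9G\cdot3^{-h}$. Together with (13), this gives

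$$r(z)-\ell(z)\le3.1g(z)\le3.1\cdot333^{-h}d\le10^{-7}d . \tag{15}$$

Suppose that $r(Ty)\ge\omega(z)$. Then $d\le3.6g$, and the shadow of $z$ has length at most $4\cdot10^{-7}g$. By (11) and Proposition 3, $\omega(z)>r(y)\ge\ell(Ty)+0.9g$. Hence $\ell(z)>\ell(Ty)$, that is, $f_1(z)<f_1(Ty)$. Also $r(z)\le r(Ty)+4\cdot10^{-7}g$, so (10) gives $f_2(z)<f_2(Ty)+2\gamma s(y)$. Since $\theta(y)=-2s(y)$, the point $z$ rejects the full step, a contradiction.

This proves the first inequality in (12). By (14) we now have $\omega(z)-\omega(Ty)\ge d/3$, and (15) gives the second. □

In particular, anchors never disappear, and $|L_k|$ is the number of anchors created by time $k$. From now on $x_0$ counts as a generated point.

**Definition 2** The *room* $E(x)$ of a generated point $x$ is the distance from $\omega(x)$ to the next anchor on its right at the moment when $x$ is generated. If there is no such anchor, $E(x)=\infty$.

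**Proposition 5** *Let $x$ be generated, with $g(x)>0$. Then $Sx$ is generated, and $x\in L_k$ exactly when $b(x)\le k<b(Sx)$. Moreover:*

- (i) *if $Tx$ is generated, then $b(Tx)=b(x)+1$, $b(Sx)=b(x)+2$, and*
$$\omega(Tx)+E(Tx)=\omega(x)+E(x),\qquad E(Sx)=\omega(Tx)-\omega(x);$$
- (ii) *otherwise $b(Sx)=b(x)+1$ and $E(Sx)=E(x)$;*
- (iii) *$Tx$ is generated whenever $E(x)\ge4g(x)$;*
- (iv) *$1.4g(x)\le E(Sx)<4g(x)$.*

*Proof* By Proposition 4, $x$ stays in the list until its half step, and only $x$ can insert an anchor immediately to its right. This gives the first assertions, (i) and (ii).

For (iii), let $z$ be in the list at the first visit of $x$. If $z=x$ or $z$ is to the left of $x$, then $f_1(z)\ge f_1(x)=f_1(Tx)+2s(x)$. If $z$ is to the right, then $r(z)\ge\omega(x)+4g(x)\ge r(Tx)+0.4g(x)$, so $f_2(z)\ge f_2(Tx)+0.19g(x)$. In neither case does $z$ reject the full step.

In case (i), part (iv) follows from Proposition 3. In case (ii), it follows from (iii) and from $E(x)>r(x)-\omega(x)\ge1.4g(x)$. □

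## 4 Convergence analysis

**Definition 3** Let $z$ be $x_0$ or a point generated by a half step. The *ray* of $z$ is the sequence $z,Tz,T^2z,\dots$, continued for as long as these points are generated.

By Proposition 2, a ray lies on a circle centred at the origin, and $\psi$ increases along it by equal increments. Its anchors increase and stay below $\omega(z)+E(z)$. The ray of $x_0$ is infinite because $E(x_0)=\infty$, so $V_k>0$ for all $k$.

**Proposition 6** *If $x$ is on the ray of $z=Sy$, then $|w(x)|\le|w(y)|/10$.*

*Proof* Since $\rho(x)=\rho(z)$, we have $g(x)-g(z)=u(z)^2-u(x)^2\le2\eta\,(u(x)-u(z))$. Also

$$u(x)\le\omega(x)<\omega(z)+E(z)\le u(z)+1.05g(z)+4g(y).$$

Hence $g(x)\le1.01g(z)+0.008g(y)\le g(y)/100$ by (8). □

**Proposition 7** *For all $k\ge2$, $V_k\le C\log k/k$.*

*Proof* Let $y\in L_k$ with $W=|w(y)|>0$. Split the path from $x_0$ to $y$ at its half steps. This gives points $z_0=x_0$, $y_j=T^{h_j}z_j$ and $z_{j+1}=Sy_j$, ending with $y_J=y$. Put $W_j=|w(y_j)|$. By Proposition 6, $W_j\le W_{j-1}/10$.

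By (4), $|\psi(y_j)|\le\log(2\eta/W_j)\le\log(1/W_j)$. For $j\ge1$, (9) gives $|\psi(z_j)|\le\log(2.01/W_{j-1})\le\log(1/W_j)$. Each full step on the ray of $z_j$ increases $\psi$ by $\tau(\rho(y_j))\ge2W_j$. Therefore $h_j\le W_j^{-1}\log(1/W_j)$ for $j\ge1$. The same bound holds for $j=0$ after adding the constant $|\psi(x_0)|/\tau(\rho(x_0))$.

By Proposition 5, and since the $W_j$ decrease geometrically,

$$k\le\sum_{j=0}^J(h_j+2)\le C\,W^{-1}\log(1/W).$$

Thus either $W\le1/k$ or $W\le C\log k/k$. □

To locate the anchors, we follow the points that approach a given target from the left. Put $\omega_0=\omega(x_0)$. By Assumption 1 and Proposition 3, $\omega_0<0$.

**Definition 4** Let $t\in(\omega_0,0]$. Put $z_0=x_0$. Given $z_j$, let $y_j$ be the last point on its ray with anchor smaller than $t$, and put $z_{j+1}=Sy_j$. The *chain* of $t$ is the sequence $z_0,Tz_0,\dots,y_0,z_1,Tz_1,\dots,y_1,\dots$

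**Proposition 8** *The chain of $t$ is well defined and infinite. Its points have $u<t$ and $w\ne0$, and $|w|$ increases from $z_j$ to $y_j$. For each $k$, the last chain point with birth time at most $k$ belongs to $L_k$. Furthermore,*

$$0<t-\omega(y_j)<4g(y_j),\qquad 0<t-u(y_j)<5.1g(y_j),\qquad g(y_j)\le\eta^2\,100^{-j}. \tag{16}$$

*Proof* We show by induction that $\omega(z_j)<t\le\omega(z_j)+E(z_j)$. This holds for $j=0$. If it holds for $j$, then $z_j\ne0$, and so $w(z_j)\ne0$. Since $\psi(T^hz_j)\to\infty$ as $h\to\infty$, the ray has only finitely many negative anchors, and $y_j$ exists.

By Proposition 5, $\omega(z_{j+1})+E(z_{j+1})$ equals $\omega(Ty_j)$ if $Ty_j$ is generated, and equals $\omega(z_j)+E(z_j)$ otherwise. In both cases it is at least $t$, which completes the induction.

Now (16) follows from Propositions 5(iv), 3 and 6. All chain points have $u\le\omega<t\le0$, hence $\psi<0$, and (4) shows that $|w|$ increases under the full steps. The assertion about $L_k$ follows from Proposition 5. □

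Let $\Lambda$ be the closure of the set of all anchors of generated points.

**Proposition 9** *The lists converge in the Hausdorff metric to $\Lambda\times\{0\}$, and*

$$\Lambda\cap(-\infty,0]=[\omega_0,0].$$

*The set $\Lambda\cap(0,\infty)$ is nonempty and nowhere dense.*

*Proof* The anchor sets of the lists increase with $k$ and are bounded, so they converge to $\Lambda$. Each $x\in L_k$ is within $|w|+1.05g$ of $(\omega(x),0)$, and Proposition 7 gives the convergence of the lists. No anchor is smaller than $\omega_0$, and (16) shows that $(\omega_0,0]\subseteq\Lambda$. The ray of $x_0$ shows that $\rho(x_0)\in\Lambda$.

Let $a>0$ be an anchor. The points with this anchor are non-stationary and converge to $(a,0)$. Take one of them, $z=Sy$, with $u(z)>0$. By (7),

$$\rho(z)-u(z)=\frac{\beta(y)\,g(y)}{\sqrt{R(y)}+1+u(y)}\le\frac{g(y)}{1000}.$$

By Proposition 4, every anchor in $(a,a+E(z))$ belongs to a descendant of $z$. Neither step increases the norm, so such an anchor is at most $\rho(z)\le a+g(y)/1000$. Hence the interval $(a+g(y)/1000,\ a+1.4g(y))$ misses $\Lambda$. Since $g(y)$ can be taken arbitrarily small, no positive anchor is interior to $\Lambda$. As the anchors are dense in $\Lambda$, the last claim follows. □

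**Proposition 10** *For all large $k$, $\exp(ck)\le|L_k|\le N_k\le C\,2^k$.*

*Proof* Let $t\in(\omega_0,\omega_0/2]$, and write $y_j=T^{h_j}z_j$ in its chain. We have $h_0\le|\psi(x_0)|/\tau(\rho(x_0))$. When $\psi\le0$, (4) gives $\rho\exp\psi\le|w|\le2\rho\exp\psi$. For $j\ge1$, we use $\rho(z_j)\ge|t|$, Proposition 6 and (9) to obtain

$$2|t|\,h_j\le\psi(y_j)-\psi(z_j)\le\log\frac{2|w(y_j)|}{|w(z_j)|}\le\log\frac1{|t|}.$$

Hence $b(y_j)\le C(j+1)$, uniformly in $t$. By (16), when $k\ge C(j+1)$ every such $t$ is within $4\eta^2\,100^{-j}$ of an anchor of $L_k$. Thus $|L_k|\ge c\,100^j$, which proves the first inequality.

Every point of $L_k$ has been evaluated, so $|L_k|\le N_k$. Finally, each visit costs at most two evaluations and adds at most one point. □

## 5 Lower bounds

We now show that the lists become stationary slowly. The first step is a lower bound on the length of a ray.

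**Proposition 11** *Let $z=Sy$ be generated, with $u(z)<0$, and put $\rho=\rho(z)$. Let $h\ge0$ be an integer such that*

$$\max\{\rho,g(y)\}\exp(2h\tau(\rho))\le\tfrac1{10}.$$

*Then $T^hz\in L_{b(z)+h}$ and*

$$g(T^hz)\ge0.24\,\rho^2g(y)\exp(2h\tau(\rho)).$$

*Proof* By (9), $0.24g(y)\le\exp(2\psi(z))\le0.26g(y)$. Let $x=T^jz$ with $0\le j\le h$. The hypothesis gives $\psi(x)<0$ and, by (4),

$$\rho+u(x)\le2\rho\exp(2\psi(x))\le0.052g(y).$$

Consequently $g(x)=(\rho-u(x))(\rho+u(x))\le g(y)/100$. Since $\omega(z)\ge-\rho$,

$$\omega(x)-\omega(z)\le\rho+u(x)+1.05g(x)\le0.07g(y).$$

If $x$ is generated, Proposition 5 now gives $E(x)\ge1.3g(y)\ge4g(x)$, so $Tx$ is generated too. By induction, $T^hz$ is on the ray. The estimate follows from $g\ge\rho^2\exp(2\psi)$, which holds when $\psi\le0$. □

**Proposition 12** *For all large $k$, $V_k\ge1/(200k^2)$.*

*Proof* Put $D=1/(10k)$. Take $k$ so large that $-D>\omega_0$, $2D\le\rho(x_0)$ and $D^2\le|w_0|$, and consider the chain of $t=-D$. We have $\rho(z_j)\ge D$ for all $j$, and $\rho(z_j)=\rho(y_j)\to D$ by (16). Let $J\ge1$ be the first index with $\rho(z_J)<2D$.

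For $j<J$, (16) gives $|u(y_j)|\le D+5.1g(y_j)\le0.51\rho(y_j)$, and so $|w(y_j)|\ge\rho(y_j)/2\ge D$. By (9) and Proposition 8, all chain points up to $z_J$ have $|w|\ge0.99D^2$. If $k\le b(z_J)$, one of them belongs to $L_k$.

Otherwise put $h=k-b(z_J)$. Then $2h\tau(\rho(z_J))\le0.81$, so Proposition 11 applies to $z_J$ and gives a point of $L_k$ with $g\ge0.24D^4$. In both cases $V_k\ge D^2/2$. □

Along suitable subsequences the bound is much stronger. We prove this with a family of neighbouring rays that move away from the Pareto set one after another.

**Proposition 13**

- (i) *There are arbitrarily small $\varepsilon>0$ with $k(\varepsilon)>1/(200\varepsilon)$.*
- (ii) $\displaystyle\limsup_{k\to\infty}\frac{kV_k}{\log k}\ge\frac1{660}$.

*Proof* Consider the chain of $t=0$. By (16), $\rho(y_j)\to0$ and $|w(y_j)|\ge0.99\rho(y_j)$ for all $j$. Fix a large $j$, and put $\sigma=\rho(y_j)$ and $\bar k=b(y_j)$. The norm does not increase along the chain, so (9) gives $|w(z_i)|\ge0.98\sigma^2$ for $1\le i\le j$. The same bound holds for $z_0$ when $j$ is large. By Proposition 8,

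$$V_k\ge\sigma^2\qquad\text{for }k\le\bar k. \tag{17}$$

By (9) and (16), $u(z_j)\le-0.99\sigma$ and $u(y_j)\ge-5.1\sigma^2$. A full step on this ray increases $u$ by at most $2.01\sigma^2$. Hence $y_j$ has at least $M=\lfloor1/(10\sigma)\rfloor$ predecessors on the ray. For $0\le i\le M$, let $p_i$ be the point of the ray with $T^ip_i=y_j$. Then $-0.21\sigma\le u(p_i)<0$, so

$$0.95\sigma^2\le g(p_i)\le\sigma^2,$$

and $1.89\sigma^2\le u(p_{i-1})-u(p_i)\le2.01\sigma^2$ for $i\ge1$.

Put $\rho_i=\rho(Sp_i)$. Since $u(Sp_i)\le\omega(p_i)<0$, equation (7) gives $\rho_i=\varphi(u(p_i))$, where

$$\varphi(u)=-\frac{u+\sigma^2}{(1+2u+\sigma^2)^{1/2}},\qquad \varphi'(u)=-\frac{1+u}{(1+2u+\sigma^2)^{3/2}} .$$

For $|u|\le\sigma$ we have $-1.01\le\varphi'(u)\le-0.99$. Therefore

$$0<\rho_0\le5.2\sigma^2,\qquad 1.8\sigma^2\le\rho_i-\rho_{i-1}\le2.1\sigma^2\quad(1\le i\le M). \tag{18}$$

In particular $\rho_1\le8\sigma^2$, and $\rho_i\ge\sigma^2\ge g(p_i)$ for $i\ge1$. By Proposition 5(i), $b(Sp_i)=\bar k-i+2$ for $i\ge1$.

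For $k>\bar k$ and $1\le i\le M$, define

$$h_i=k-\bar k+i-2\ge0,\qquad Q_i=\rho_i\exp(2h_i\tau(\rho_i)).$$

Proposition 11, applied to $Sp_i$, shows that if $Q_i\le\frac1{10}$, then $L_k$ contains a point with $g\ge\frac15\sigma^2\rho_iQ_i$. Thus

$$Q_i\le\tfrac1{10}\ \text{ and }\ \rho_iQ_i\ge\tfrac1{100}\sigma^2\quad\Longrightarrow\quad V_k>\tfrac1{20}\sigma^2 . \tag{19}$$

To prove (i), let $\bar k<k\le\bar k+\sigma^{-2}/10$. Then $h_i\le\sigma^{-2}/9$ for all $i$. By (18), $Q_1\le8\sigma^2\exp(4)<\frac1{10}$, and

$$\frac{Q_{i+1}}{Q_i}=\frac{\rho_{i+1}}{\rho_i}\exp\Big(2\tau(\rho_{i+1})+2h_i\big(\tau(\rho_{i+1})-\tau(\rho_i)\big)\Big)\le2.2\exp(1)<10 .$$

Let $i\le M$ be the largest index with $Q_i\le\frac1{10}$. If $i<M$, then $Q_i>\frac1{100}$ and $\rho_i\ge\sigma^2$. If $i=M$, then $Q_i\ge\rho_i\ge1.8M\sigma^2\ge0.17\sigma$. In both cases (19) applies.

Put $\varepsilon=\sigma^2/20$. Together with (17), we have shown that $V_k>\varepsilon$ for all $k\le\sigma^{-2}/10=1/(200\varepsilon)$. Letting $j\to\infty$ proves (i).

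To prove (ii), take the largest $k>\bar k$ for which $Q_1\le\frac1{10}$. By maximality, $Q_1>\frac1{10}\exp(-2\tau(\rho_1))>\frac1{100}$, so (19) gives $V_k>\sigma^2/20$. Maximality also gives

$$k\ge h_1+1>\frac{\log(1/(10\rho_1))}{2\tau(\rho_1)}\ge\frac{\log(1/(80\sigma^2))}{33\sigma^2}.$$

The function $k/\log k$ increases for $k\ge3$, so $k/\log k\ge(1-o(1))/(33\sigma^2)$ as $j\to\infty$. This proves (ii). □

We can now state the main result.

**Proposition 14** *Let Assumption 1 hold. There are constants $c,C>0$, depending only on $x_0$, such that for every order of the visits and all sufficiently small $\varepsilon>0$,*

$$\exp\big(c\,\varepsilon^{-1/2}\big)\le N(\varepsilon)\le\exp\big(C\varepsilon^{-1}\log(1/\varepsilon)\big).$$

*Moreover, $N(\varepsilon)\ge\exp(c/\varepsilon)$ along a sequence of tolerances tending to zero, and*

$$0<\limsup_{k\to\infty}\ V_k\,\frac{\log N_k}{\log\log N_k}<\infty .$$

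*Proof* Since every $V_k$ is positive, $k(\varepsilon)\to\infty$ as $\varepsilon\to0$. Propositions 12 and 7 then give

$$(200\varepsilon)^{-1/2}\le k(\varepsilon)\le C\varepsilon^{-1}\log(1/\varepsilon)$$

for small $\varepsilon$. By Proposition 10, $ck\le\log N_k\le Ck$ for large $k$, which proves the two-sided bound. The same estimate and Proposition 13(i) give the bound along a sequence. Combined with Propositions 7 and 13(ii), it also gives the last assertion. □

## 6 The extrapolation technique and other extensions

The main experiments in [1] use a linesearch with extrapolation (Algorithm 5 there), with initial stepsize $1$. If this stepsize is rejected, the search backtracks as in Algorithm 1. Otherwise it doubles the stepsize until a rejection occurs, and returns the last accepted stepsize, possibly with some earlier ones.

Here we follow the description of the search by conditions (29)–(30) of [1]. Read literally, the pseudocode returns no stepsize when the first doubling fails, which would contradict Proposition 6 of that paper.

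**Proposition 15** *Under Assumption 1, the extrapolation linesearch produces the same lists as backtracking. In particular, Propositions 9 and 14 hold for it.*

*Proof* By (5), $F(x+2v(x))-F(x)=(0,12s)^\top$. Since $\theta(x)<0$, the point $x$ itself rejects the stepsize $2$. The search therefore returns $1$ if the full step is accepted, and $\frac12$ otherwise. It uses two evaluations in either case. □

**Remark 2** The example extends to every $\Delta>0$, $n\ge2$ and $m\ge2$. Dividing $F$ by $\Delta$ gives the same iterates with initial stepsize $\Delta$. If (3) is read in $\mathbb R^n$, the iterates stay in the plane spanned by $e$ and $x_0$. Repeating an objective changes neither the directions nor the dominance and rejection tests.

## 7 Concluding remarks

On the quadratic problem (3), and under Assumption 1, FSD recovers a segment of the Pareto set, but its stationarity measure is infinitely often of order $\log\log N/\log N$ after $N$ evaluations. Together with Proposition 1, this shows that the worst-case cost of the backtracking method with the parameters of [1] is exponential in a power of $1/\varepsilon$. For problem (3), that power is exactly $1$ in the upper-limit sense of Sect. 1. We have not determined the worst power over all smooth problems.

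The lower bounds are asymptotic and assume exact arithmetic, and we have not optimized the constants. They use $\delta=\frac12$ in an essential way, and we make no claim for other backtracking factors or for the different algorithms of [3, 4, 8, 9, 10].

They also depend on FSD searching from every non-stationary point, however small its residual. Suppose instead that a linesearch is started only when $\|v^I(x)\|>\varepsilon$, a threshold similar to the one used for refinement steps in [9]. Under the hypotheses of Proposition 1, its proof then shows that the backtracking method stops with an $\varepsilon$-stationary list after $O(\varepsilon^{-2m})$ evaluations. For FSD, such a threshold thus makes the difference between polynomial and exponential cost.
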